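# The Order–Round Frontier by Polynomial Extrapolation: A Short Proof for Distributed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boucher (2026) considers $N$ observations held by $K$ workers, an order-$r$ split-sample correction on each worker, and $q$ global Newton steps. His main theorem makes the result first-order equivalent to the centralized maximum likelihood estimator when $K=o(N^{1-1/(2^{q+1}r)})$. We prove this theorem, with the same assumptions and for all $r\ge1$ and $q\ge0$, from two short lemmas. Grouping the local fits by sub-block size gives $r$ ordinary divide-and-conquer averages. Up to a small error, these lie on a polynomial of degree less than $r$ whose constant term is the centralized estimator, and the correction weights extract that term. The error is $o_p(N^{-1/2^{q+1}})$, and each Newton step doubles the exponent. The argument needs no analysis of an individual worker's corrected estimate, no multi-step contraction bound and no separate treatment of $q=0$. It also works under weaker conditions on the local fits and gives the limiting shift at the boundary in general smooth models.

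**Keywords:** divide and conquer, maximum likelihood, Richardson extrapolation, Newton iteration, asymptotic equivalence

**JEL Classification:** C13, C55

**Provenance and AI-use disclosure**

This note was written by Claude (Anthropic), an AI system, independently of the author of Boucher (2026). No claim relies on numerical or symbolic computation.

## 1. Introduction

Suppose that $K$ machines each hold $m=N/K$ observations. The average of their maximum likelihood estimators (MLEs) has the first-order variance of the centralized MLE $\widehat\theta_N$, but it keeps the bias of a sample of size $m$. That bias can be reduced before averaging, by a jackknife, or afterwards, by Newton steps on the full likelihood. Boucher (2026, Theorem 1) combines a local correction of order $r$ with $q$ Newton steps and shows that the result is within $o_p(N^{-1/2})$ of $\widehat\theta_N$ if

$$K=o\big(N^{\alpha(r,q)}\big),\qquad \alpha(r,q)=1-\frac1{2^{q+1}r}.\tag{1}$$

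His proof is elementary and follows the order of the computation through seven lemmas. It analyses one worker's combination of overlapping fits, averages over workers, and obtains a three-term error rate. That rate is raised to the power $2^q$ and checked term by term.

This note takes the sums in the other order. Fits of one size, collected across all workers, use disjoint data and cover the whole sample. Their average can therefore be compared directly with $\widehat\theta_N$, and the random part of the difference is negligible before any weight or Newton step is applied.

**Contributions.**

1. *A short proof of the frontier* (Theorem 1). With $\gamma=2^{-(q+1)}$, condition (1) says exactly that $m^{-r}=o(N^{-\gamma})$. Polynomial extrapolation puts the pilot within $o_p(N^{-\gamma})$ of $\widehat\theta_N$, and $q$ doublings take $\gamma$ to $1/2$.

2. *Two by-products* (Propositions 1 and 2). For $q\ge1$ the local fits need not be MLEs or have an influence function. The boundary shift that Boucher computes for the exponential model extends to general smooth likelihoods.

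**What is not claimed.** The protocol, the assumptions and Theorem 1 are Boucher's, and the tools are classical. Two estimates are common to both proofs: the variance of an average of independent terms, and the remainder of one Newton step. Both are proved here. The contribution is an arrangement in which no further estimate is needed.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 explain the argument and state the theorem. Sections 6 to 8 contain the extensions, limitations and conclusion. The complete proof is in Section A, which can be read directly after Section 3. The extensions are proved in Section B.

## 2. Related literature and positioning

**One-shot averaging.** Zhang et al. (2013) and Rosenblatt and Nadler (2016) analyse the plain average of M-estimators and show that averaging reduces the variance while leaving the bias. Banerjee et al. (2019) use the same decomposition for estimators that converge more slowly than $n^{-1/2}$. Our variance calculation is the standard one from this literature.

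**Local debiasing.** Cancelling an error expansion by a linear combination goes back to Richardson (1911); see Bach (2020) for uses in machine learning. Reading the combination as polynomial extrapolation to zero is standard in numerical analysis. The statistical version is the generalized jackknife of Quenouille (1956) and Schucany et al. (1971). Dhaene and Jochmans (2015) develop its higher-order split-sample form for panels and show that it preserves the first-order variance.

**Global corrections.** One-step estimation is classical (Le Cam, 1956; Bickel, 1975), as is the quadratic convergence of Newton's method (Ortega and Rheinboldt, 1970). Janssen et al. (1985) and Robinson (1988) bound the stochastic distance between an iterate and the estimator it approximates. Cheng (2013, Theorem 3 and Corollary 1 of the arXiv version) states explicitly that each step doubles the rate exponent. Our Lemma 2 is this known fact in little-$o$ form. Huang and Huo (2019) introduce the distributed one-step estimator, which is the case $(r,q)=(1,1)$.

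**Gap.** The only proof of the joint frontier known to us is that of Boucher (2026, Appendix A). Table 1 shows what becomes of each of its steps.

*Table 1. The two proofs compared.*

| Boucher (2026) | This note |
|---|---|
| Influence preservation and bias cancellation within a worker (Lemmas 1–2) | One use of $\sum_jw_jP(s_j)=P(0)$ |
| Moment bound for a worker's dependent fits, with an amplification constant (Lemma 3) | Not needed |
| Average of the composite remainders and a three-term rate (Lemmas 4–5) | Variance of a plain average |
| One Newton step (Lemma 6) | Retained |
| Multi-step contraction, with accumulated constants and a ball containing all iterates (Lemma 7) | Replaced by reapplying the one-step lemma |
| Three limits after raising to the power $2^q$, with cases $q=0$ and $q\ge1$ | The identity $2^q\gamma=1/2$ |

## 3. Environment, protocol and assumptions

### 3.1. Likelihood and partitions

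The observations $X_1,\dots,X_N$ are i.i.d., and the target $\theta_0$ lies in an open set $\Theta\subset\mathbb R^p$, with $p$ fixed. For an index set $S$, the estimator $\widehat\theta_S$ is a measurable function of $(X_i)_{i\in S}$ maximizing $L_S(\theta)=|S|^{-1}\sum_{i\in S}\log f(X_i;\theta)$. A subscript $N$ denotes the full sample, and $g_N=\nabla L_N$, $H_N=\nabla^2L_N$.

Fix integers $1=s_1<\dots<s_r$ dividing $m=N/K$. The sample is split into $K$ blocks of size $m$, one per worker. At level $j$, each block is split into $s_j$ sub-blocks of size $m/s_j$. The splits do not depend on the data, so we treat them as fixed. Let $\mathcal P_j$ be the collection of level-$j$ sub-blocks of all workers. Each $\mathcal P_j$ is a partition of $\{1,\dots,N\}$. All limits are as $N\to\infty$, with $K=K_N$.

### 3.2. The protocol

The weights $w_1,\dots,w_r$ solve the Vandermonde system $\sum_jw_j=1$ and $\sum_jw_js_j^a=0$ for $1\le a<r$. Equivalently,

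$$\sum_{j=1}^rw_jP(s_j)=P(0)\quad\text{for every vector-valued polynomial $P$ of degree less than $r$.}\tag{2}$$

Worker $k$ computes the mean $T_{s_j,k}$ of its level-$j$ MLEs and sends $\sum_jw_jT_{s_j,k}$. The coordinator averages these vectors to form the pilot, then takes Newton steps using aggregated derivatives:

$$\theta_r^{(0)}=\frac1K\sum_{k=1}^K\sum_{j=1}^rw_jT_{s_j,k},\qquad \theta_r^{(t+1)}=\Phi_N(\theta_r^{(t)}),\qquad \Phi_N(\theta)=\theta-H_N(\theta)^{-1}g_N(\theta).\tag{3}$$

An undefined step may be assigned any fixed value. The proof shows that such steps occur with probability tending to zero.

### 3.3. Assumptions

These are Assumptions 1–3 of Boucher (2026). In the first two, $S$ ranges over the full sample and all sub-blocks, and $n=|S|$ is at least a fixed $n_0$.

**Assumption 1 (Stochastic expansion).** For a constant $C$ and a function $\psi$ with $\mathbb E\psi(X)=0$ and finite, positive definite covariance $\Sigma_\psi$,

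$$\widehat\theta_S=\theta_0+\frac1n\sum_{i\in S}\psi(X_i)+R_S,\qquad \mathbb E\|R_S\|^2\le Cn^{-2}.$$

**Assumption 2 (Bias expansion).** For fixed vectors $b_1,\dots,b_{r-1}$ and a constant $C_b$,

$$\mathbb ER_S=\sum_{a=1}^{r-1}b_an^{-a}+\rho_n,\qquad\|\rho_n\|\le C_bn^{-r}.$$

**Assumption 3 (Newton regularity).** We have $\sqrt N(\widehat\theta_N-\theta_0)\Rightarrow\mathcal N(0,\Sigma_\psi)$. For a fixed convex neighbourhood $U$ of $\theta_0$ and some $M_N,\Lambda_N=O_p(1)$, with probability tending to one, $g_N(\widehat\theta_N)=0$ and

$$\|H_N(u)^{-1}\|\le M_N,\qquad\|H_N(u)-H_N(v)\|\le\Lambda_N\|u-v\|\qquad\text{for all }u,v\in U.$$

## 4. The local correction as polynomial extrapolation

Let $\bar\theta_j$ be the plain average of the MLEs over the partition $\mathcal P_j$. By (3), the pilot is $\sum_jw_j\bar\theta_j$.

Because $\mathcal P_j$ covers the sample, $\bar\theta_j$ has the same linear term as $\widehat\theta_N$. Because its members are disjoint, the averaged remainder has variance $O(1/(mN))$, which is $o(1/N)$ whenever $m\to\infty$. At the scale $N^{-1/2}$, therefore, $\bar\theta_j$ is just $\widehat\theta_N$ plus the bias of a fit of size $m/s_j$.

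Apart from $\rho_{m/s_j}$, that bias is a polynomial in $s_j$ with no constant term. The weights remove it by (2), leaving

$$\theta_r^{(0)}-\widehat\theta_N=O(m^{-r})+o_p(N^{-1/2})\tag{4}$$

(Lemma 1). Boucher carries the centered remainder through the Newton iteration and finds at the end that it does not restrict the exponent. Here it is absorbed in the last term of (4) and needs no further attention.

## 5. Main result: the order–round frontier

### 5.1. One Newton step doubles the exponent

Under Assumption 3, for any $\delta>0$ and any random sequence $\vartheta_N$,

$$\vartheta_N-\widehat\theta_N=o_p(N^{-\delta})\quad\Longrightarrow\quad\Phi_N(\vartheta_N)-\widehat\theta_N=o_p(N^{-2\delta})\tag{5}$$

(Lemma 2). The conclusion has the same form as the hypothesis, so (5) can be iterated with no separate argument to keep the iterates in $U$.

### 5.2. The frontier

**Theorem 1 (Order–round frontier; Boucher, 2026).** *Fix $r\ge1$ and $q\ge0$, and suppose that Assumptions 1–3 hold. If $m\to\infty$ and $K=o(N^{1-1/(2^{q+1}r)})$, then*

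$$\sqrt N\,(\theta_r^{(q)}-\widehat\theta_N)\xrightarrow{p}0\qquad\text{and}\qquad\sqrt N\,(\theta_r^{(q)}-\theta_0)\Rightarrow\mathcal N(0,\Sigma_\psi).$$

*Proof sketch.* The condition on $K$ makes (4) equal to $o_p(N^{-1/2^{q+1}})$. Apply (5) $q$ times. The full proof is in Section A. □

## 6. Extensions: weaker local fits and the boundary

Neither result in this section is used to prove Theorem 1. The first records how little the argument requires of the local fits.

**Proposition 1 (Weaker local conditions).** *Theorem 1 remains true after either of the following changes.*

*(i) The bound $Cn^{-2}$ in Assumption 1 is replaced by a bound of order $o(n^{-1})$.*

*(ii) For $q\ge1$, the local MLEs are replaced by any estimators $\widetilde\theta_S$ computed from $(X_i)_{i\in S}$, and Assumptions 1–2 are replaced by*

$$\mathbb E\widetilde\theta_S=\theta_0+\sum_{a=1}^{r-1}b_an^{-a}+O(n^{-r}),\qquad \mathbb E\|\widetilde\theta_S-\mathbb E\widetilde\theta_S\|^2=o\big(n^{-1/2^q}\big),$$

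*uniformly over sub-blocks $S$ of size $n\to\infty$.*

Part (ii) admits inefficient or penalized local fits that satisfy these two conditions. This is useful when local MLEs can fail to exist.

The second result shows that discarding the random remainder early loses nothing at the boundary. Write $\beta_r=\sum_jw_js_j^r$.

**Proposition 2 (Boundary shift).** *Suppose that Assumptions 1–3 hold, that $\rho_n=b_rn^{-r}+o(n^{-r})$, and that $K/N^{\alpha(r,q)}\to c\in(0,\infty)$. If $q\ge1$, suppose also that $L_N$ is $C^3$ on $U$, and that $\nabla^2L_N$ and $\nabla^3L_N$ converge in probability, uniformly on $U$, to continuous deterministic limits. Let $H$ and $T$ be the values of these limits at $\theta_0$, with $H$ invertible, and put $Q(v)=\frac12H^{-1}T[v,v]$. Then*

$$\sqrt N\,(\theta_r^{(q)}-\widehat\theta_N)\xrightarrow{p}Q^{\circ q}(\beta_rc^rb_r),\tag{6}$$

*where $Q^{\circ q}$ is the $q$-fold composition and $Q^{\circ0}$ is the identity. The limit is nonzero exactly when $Q^{\circ q}(b_r)\ne0$.*

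In such models the $o$ in (1) cannot be replaced by $O$. For the exponential distribution with rate $\theta_0$, the MLE on $n$ observations has mean $\theta_0n/(n-1)$, so $b_r=\theta_0$. Also $H=-\theta_0^{-2}$ and $T=2\theta_0^{-3}$, so $Q(v)=-v^2/\theta_0$. For $q\ge1$ the limit (6) is then $-\theta_0(\beta_rc^r)^{2^q}$, in agreement with Boucher (2026, Theorem 2(v)).

## 7. Discussion and limitations

**Finer rates.** The proof of Lemma 1 bounds the random term in (4) by $O_p((mN)^{-1/2})$, which is Boucher's $O_p(1/(m\sqrt K))$. His finer rate for the pilot thus remains available, although Theorem 1 does not need it.

**Scope.** As in the original theorem, $p$, $r$, $q$ and the split pattern are fixed, and the assumptions must be checked model by model. We do not revisit Boucher's finite-sample formulas, his results on inexact curvature or his cost model.

## 8. Conclusion

The frontier rests on two facts. Extrapolating $r$ plain averages recovers the centralized MLE up to a bias of order $m^{-r}$ and a negligible random term. Each Newton step then doubles the exponent of the error. Condition (1) is the requirement that $q$ doublings reach $o_p(N^{-1/2})$.

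# Appendices

## A. Proof of the frontier

**Lemma 1 (Extrapolation).** *Under Assumptions 1 and 2, if $m\to\infty$, then*

$$\theta_r^{(0)}=\widehat\theta_N+\sum_{j=1}^rw_j\rho_{m/s_j}+o_p(N^{-1/2}).$$

*Proof.* Fix $j$, put $n=m/s_j\to\infty$, and define

$$\bar\theta_j=\frac1K\sum_{k=1}^KT_{s_j,k}=\frac nN\sum_{S\in\mathcal P_j}\widehat\theta_S,\qquad P(s)=\widehat\theta_N+\sum_{a=1}^{r-1}b_a\Big(\frac sm\Big)^a.$$

Since $\mathcal P_j$ partitions the sample, the expansions of $\bar\theta_j$ and $\widehat\theta_N$ share the term $\theta_0+N^{-1}\sum_{i=1}^N\psi(X_i)$. Subtracting and using Assumption 2,

$$\bar\theta_j-P(s_j)-\rho_n=\frac nN\sum_{S\in\mathcal P_j}(R_S-\mathbb ER_S)-R_N.\tag{7}$$

The first term on the right averages $N/n$ independent centered vectors, so its mean square is at most $(n/N)Cn^{-2}=o(1/N)$. The second has mean square at most $CN^{-2}$. By Markov's inequality, (7) is $o_p(N^{-1/2})$.

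Multiply by $w_j$ and sum over the $r$ levels. The claim follows because $\sum_jw_j\bar\theta_j=\theta_r^{(0)}$ by (3), and $\sum_jw_jP(s_j)=P(0)=\widehat\theta_N$ by (2). □

**Lemma 2 (Doubling).** *Under Assumption 3, if $\delta>0$ and $\vartheta_N-\widehat\theta_N=o_p(N^{-\delta})$, then $\Phi_N(\vartheta_N)-\widehat\theta_N=o_p(N^{-2\delta})$.*

*Proof.* Put $e=\vartheta_N-\widehat\theta_N$. Both $\widehat\theta_N$ and $\vartheta_N$ converge in probability to $\theta_0$. So, with probability tending to one, the segment joining them lies in $U$, the bounds of Assumption 3 hold, and $g_N(\widehat\theta_N)=0$. On this event $g_N(\vartheta_N)=\int_0^1H_N(\widehat\theta_N+ue)\,e\,\mathrm du$, and hence

$$\Phi_N(\vartheta_N)-\widehat\theta_N=H_N(\vartheta_N)^{-1}\int_0^1\big[H_N(\vartheta_N)-H_N(\widehat\theta_N+ue)\big]e\,\mathrm du.\tag{8}$$

The norm of the right side is at most $M_N\Lambda_N\|e\|^2=o_p(N^{-2\delta})$. □

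*Proof of Theorem 1.* Let $\gamma=2^{-(q+1)}\le1/2$. The hypothesis on $K$ gives

$$N^\gamma m^{-r}=\big(K/N^{1-\gamma/r}\big)^r\longrightarrow0.$$

Since $\rho_{m/s_j}=O(m^{-r})$, Lemma 1 yields $\theta_r^{(0)}-\widehat\theta_N=o_p(N^{-\gamma})$. Applying Lemma 2 $q$ times,

$$\theta_r^{(q)}-\widehat\theta_N=o_p(N^{-2^q\gamma})=o_p(N^{-1/2}).$$

By Slutsky's lemma, $\theta_r^{(q)}$ inherits the normal limit of $\widehat\theta_N$. □

## B. Proofs of the extensions

Throughout, $\gamma=2^{-(q+1)}$.

*Proof of Proposition 1.* (i) The two mean squares in the proof of Lemma 1 become $(n/N)\,o(1/n)$ and $o(1/N)$. Both are still $o(1/N)$, and the bound is used nowhere else.

(ii) Define $\bar\theta_j$ and $P$ as in Lemma 1, with $\widetilde\theta_S$ in place of the local MLEs. Then

$$\bar\theta_j-P(s_j)=(\bar\theta_j-\mathbb E\bar\theta_j)+O(m^{-r})+(\theta_0-\widehat\theta_N).$$

By independence, and since $n\le N$, the first term has mean square

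$$\frac nN\,o(n^{-2\gamma})=\Big(\frac nN\Big)^{1-2\gamma}o(N^{-2\gamma})=o(N^{-2\gamma}).$$

The second term is $o(N^{-\gamma})$ by (1). The third is $O_p(N^{-1/2})$, which is $o_p(N^{-\gamma})$ because $\gamma\le1/4$. Hence (2) gives $\theta_r^{(0)}-\widehat\theta_N=o_p(N^{-\gamma})$, and Lemma 2 applies as before. □

*Proof of Proposition 2.* Here $m\to\infty$ and $N^\gamma m^{-r}\to c^r$, so Lemma 1 gives

$$N^\gamma(\theta_r^{(0)}-\widehat\theta_N)\xrightarrow{p}\beta_rc^rb_r.$$

This proves (6) for $q=0$. For $q\ge1$, suppose that $e=\vartheta_N-\widehat\theta_N$ satisfies $N^\delta e\xrightarrow{p}v$ for some $\delta>0$ and a constant vector $v$. By uniform convergence of the derivatives, $H_N(\vartheta_N)\xrightarrow{p}H$, and the integrand in (8) equals $(1-u)T[e,e]+o_p(1)\|e\|^2$ uniformly in $u$. Integrating,

$$N^{2\delta}\big(\Phi_N(\vartheta_N)-\widehat\theta_N\big)\xrightarrow{p}Q(v).$$

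Applying this $q$ times proves (6).

Finally, (2) applied to $s^r-\prod_j(s-s_j)$, which has degree less than $r$, gives $\beta_r=(-1)^{r-1}s_1\cdots s_r\ne0$. By homogeneity the limit equals $(\beta_rc^r)^{2^q}Q^{\circ q}(b_r)$, which proves the last assertion. □
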